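# The Cost of Membership Degrees: Counting over Transitive Roles in Fuzzy Description Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Zadeh semantics, a fuzzy description logic usually has the same complexity as its classical counterpart. We show that this can fail once number restrictions are applied to transitive roles. We study fuzzy $\mathcal{SOQ}$, which allows such restrictions and has neither inverse roles nor role inclusions. Its classical version is NExpTime-complete. We prove that consistency in the fuzzy version, with general concept inclusions, is N2ExpTime-complete, and that one role and no nominals suffice for hardness. The problem falls back into NExpTime if the TBox is simple (unfoldable), if the number of membership degrees is fixed, or if all number restrictions on transitive roles are unqualified. With $k$ degrees, for large fixed $k$, it takes nondeterministic time $2^{n^{\Theta(k)}}$. It follows, without any complexity-theoretic assumption, that general concept inclusions cannot be internalized in polynomial time in this logic.

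## 1. Introduction

Ontologies about composite objects need both transitivity and counting. A part of a part is a part, and a body has at most one head among its parts. When the data come from image analysis, parthood also holds only to a degree. Stoilos, Stamou, Pan, Tzouvaras and Horrocks (2007) combined these features in the fuzzy description logic (DL) $\mathrm f_{KD}$-$\mathcal{SHIN}$. It uses the Zadeh connectives, the Kleene-Dienes implication and sup-min transitive roles. Their tableau algorithm has the same worst-case bound as the classical one, and other results on this semantics likewise suggest that degrees cost nothing.

However, their logic forbids number restrictions on transitive roles, so the statement about heads cannot be made. To see what happens if we allow it, suppose that $\mathsf{hasPart}$ is transitive, that $o_3$ and $o_4$ are heads, and that

$$(\langle o_1,o_2\rangle:\mathsf{hasPart})\ge0.8,\quad(\langle o_2,o_3\rangle:\mathsf{hasPart})\ge0.6,\quad(\langle o_1,o_4\rangle:\mathsf{hasPart})\ge0.9.$$

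The assertion $(o_1:{\le}1\,\mathsf{hasPart}.\mathsf{Head})\ge0.7$ counts all parts of degree above $0.3$, and forces $o_3=o_4$. The same assertion with degree $0.3$ counts only parts of degree above $0.7$, and identifies nothing. Thus a single role can be counted at many scales, and a weak edge hides what lies behind it from the finer ones.

We ask whether these scales make reasoning harder. The question is tied to an observation of Stoilos et al. (2007): the classical internalization of general concept inclusions (GCIs) does not work for their semantics. That observation concerns one encoding, and it is natural to wonder whether there is a logic in which every efficient encoding fails.

We answer both questions for $\mathrm f_{KD}$-$\mathcal{SOQ}$, which has transitive roles, nominals, and qualified number restrictions on all roles. We leave out inverse roles and role inclusions, since either makes unrestricted counting undecidable even classically (Kazakov, Sattler, & Zolin, 2007). Classical $\mathcal{SOQ}$ is NExpTime-complete. For fuzzy knowledge bases we obtain the following.

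| Knowledge bases | Consistency | Theorem |
|---|---|---|
| arbitrary | N2ExpTime-complete | 6.5 |
| simple TBox | NExpTime-complete | 5.5 |
| at most $k$ degrees, $k\ge1$ fixed | NExpTime-complete | 6.6 |
| only unqualified number restrictions on transitive roles | in NExpTime | 6.6 |

So degrees cost a whole exponential, but only when GCIs, unboundedly many degrees and qualified counting over a transitive role occur together. Since NExpTime and N2ExpTime are known to differ, the first two rows exclude every polynomial-time internalization.

Section 2 recalls the classical facts that we use, and Section 3 defines the logic. Section 4 studies counting over one fuzzy transitive role. Section 5 treats simple TBoxes, and Section 6 adds GCIs. Section 7 discusses related work and Section 8 concludes.

## 2. Preliminaries

For a binary relation $T$, we write $T(x)=\{y\mid T(x,y)\}$ and $T^=(x)=T(x)\cup\{x\}$.

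### 2.1 Classical Complexity Results

Satisfiability of graded modal formulas over transitive frames is NExpTime-complete (Kazakov & Pratt-Hartmann, 2009). In DL terms, this is concept satisfiability in $\mathcal{SQ}$ with one transitive role and no TBox. The problem stays in NExpTime with several roles, nominals, GCIs and numbers coded in binary (Gutiérrez-Basulto, Ibáñez-García, & Jung, 2017).

We also use the nondeterministic time hierarchy theorem (Seiferas, Fischer, & Meyer, 1978). It gives $\text{NExpTime}\ne\text{N2ExpTime}$, and $\mathrm{NTime}(2^{n^{\ell-1}})\subsetneq\mathrm{NTime}(2^{n^\ell})$ for $\ell\ge2$.

### 2.2 Domino Systems

A *domino system* $\mathfrak D=(\Theta,M_1,M_2,t_0)$ consists of a finite set $\Theta$ of tiles, relations $M_1,M_2\subseteq\Theta^2$ and a tile $t_0$. Let $e_1=(1,0)$ and $e_2=(0,1)$. The system *tiles the square of side $N$* if some map $t:\{0,\dots,N-1\}^2\to\Theta$ has $t(0,0)=t_0$ and $(t(z),t(z+e_s))\in M_s$ whenever both points lie in the square.

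We use the standard encoding of computations (van Emde Boas, 1997; Börger, Grädel, & Gurevich, 1997). Rows are configurations, and the corner tile forces the initial one. An accepting configuration repeats forever, and a rejecting one has no next row.

**Fact 2.1.** *For every nondeterministic one-tape Turing machine there are a constant $c$ and a polynomial-time map from nonempty words $w$ to domino systems with $O(|w|)$ tiles, with the following property. If all computations on $w$ halt within $s$ steps and $N\ge c(s+|w|)$, then the system tiles the square of side $N$ iff $w$ is accepted.*

## 3. The $\mathrm f_{KD}$-$\mathcal{SOQ}$ DL

Let $A$, $R$ and $a$ range over concept, role and individual names. Concepts are given by

$$C::=\top\mid A\mid\{a\}\mid\neg C\mid C\sqcap C\mid{\ge}p\,R.C,$$

where $p\ge1$ is written in binary. We define $\bot$ and $\sqcup$ as usual, and put

$$\exists R.C={\ge}1\,R.C,\qquad\forall R.C=\neg\exists R.\neg C,\qquad{\le}p\,R.C=\neg{\ge}(p+1)\,R.C.$$

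We say that number restrictions on $R$ are *unqualified* if every ${\ge}p\,R.C$ with $p\ge2$ has $C=\top$. Omitting the nominals $\{a\}$ gives $\mathrm f_{KD}$-$\mathcal{SQ}$. The *depth* of a concept is the nesting depth of $\ge$.

A fuzzy interpretation $\mathcal I$ has a nonempty domain $\Delta$. It assigns an element $a^{\mathcal I}$ to each $a$, and functions $A^{\mathcal I}:\Delta\to[0,1]$ and $R^{\mathcal I}:\Delta^2\to[0,1]$ to each $A$ and $R$. The concept $\top$ has value $1$, and $\{a\}$ is the characteristic function of $\{a^{\mathcal I}\}$. Negation is $1-v$, conjunction is $\min$, and

$$({\ge}p\,R.C)^{\mathcal I}(x)=\sup_{y_1,\dots,y_p\text{ distinct}}\ \min_{1\le s\le p}\min\big(R^{\mathcal I}(x,y_s),C^{\mathcal I}(y_s)\big),$$

with $\sup\emptyset=0$. On the constructors that the two logics share, this is the semantics of Stoilos et al. (2007).

A knowledge base $\Sigma$ has three finite parts.

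- The *TBox* contains GCIs $C\sqsubseteq D$, meaning $C^{\mathcal I}(x)\le D^{\mathcal I}(x)$ for all $x$. We write $C\equiv D$ for two opposite inclusions.
- The *RBox* contains axioms $\mathsf{Trans}(R)$, meaning $R^{\mathcal I}(x,z)\ge\min(R^{\mathcal I}(x,y),R^{\mathcal I}(y,z))$ for all $x,y,z$.
- The *ABox* contains assertions $(a:C)\bowtie c$, $(\langle a,b\rangle:R)\bowtie c$ and $a\not\doteq b$, where ${\bowtie}\in\{\ge,>,\le,<\}$ and $c\in[0,1]$ is rational.

The knowledge base is *consistent* if it has a model. Its *degrees* are the numbers $c$ in the ABox. Throughout, $n$ is the size of $\Sigma$ and $k$ is its number of distinct degrees. A TBox is *simple* if it is acyclic and consists of axioms $A\sqsubseteq C$ and $A\equiv C$, with at most one for each name $A$.

Add $0$, $1$ and all complements $1-c$ to the degrees, and then add the midpoint of every two consecutive numbers. Call the resulting set

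$$\mathcal V=\{v_0<v_1<\dots<v_m\}.$$

Then $m=O(k+1)$ and $1-v_i=v_{m-i}$. For $1\le i\le m$, put $\bar i=m+1-i$. For every $v\in\mathcal V$ we have

$$1-v\ge v_i\iff v<v_{\bar i}.\tag{1}$$

The next lemma combines two standard arguments. It spares us any assumption that models are witnessed.

**Lemma 3.1.** *Every consistent knowledge base has a model with all values in $\mathcal V$.*

*Proof.* Given a model $\mathcal I$, form the ultrapower of its domain by a nonprincipal ultrafilter on $\mathbb N$, and interpret concept and role names by ultralimits. By induction, every concept $C$ has value $\lim_s C^{\mathcal I}(x_s)$ at the class of $(x_s)_s$.

The only nontrivial case is ${\ge}p\,R.C$, and we may assume $|\Delta|\ge p$. Any $p$ distinct classes have distinct representatives for almost all $s$, so the value is at most the limit. Choosing for each $s$ a tuple within $1/s$ of the supremum gives $p$ classes that attain the limit. Hence the ultrapower is a model in which all suprema are attained.

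Now round every value that lies strictly between two consecutive numbers of the set formed by $0$, $1$, the degrees and their complements to the midpoint of those two numbers. Rounding is monotone and commutes with $1-v$, with $\min$ and with attained suprema. It also preserves every comparison with a degree. So the result is a model. ∎

For the upper bounds we replace $(\langle a,b\rangle:R)\bowtie c$ by the equivalent assertion $(a:\exists R.\{b\})\bowtie c$, and $a\not\doteq b$ by $(a:\neg\{b\})>0$. Neither replacement changes $\mathcal V$. Let $sub(\Sigma)$ consist of all subconcepts occurring in $\Sigma$, together with $\{a\}$ for each individual $a$ of $\Sigma$. Let $h$ be the greatest depth of its members.

## 4. Counting over Transitive Roles in Fuzzy Description Logics

Fix a $\mathcal V$-valued model $\mathcal I$ of $\Sigma$ and a role $R$. For $1\le i\le m$, consider the cuts

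$$T_i=\{(x,y)\mid R^{\mathcal I}(x,y)\ge v_i\},\qquad C_i=\{x\mid C^{\mathcal I}(x)\ge v_i\}.$$

A *test* is a pair $(C_i,p)$ with ${\ge}p\,R.C\in sub(\Sigma)$ and $1\le i\le m$. The pair $(x,j)$ *passes* a test $(E,p)$ if $|T_j(x)\cap E|\ge p$, and *fails* it otherwise. Thus $({\ge}p\,R.C)^{\mathcal I}(x)\ge v_i$ iff $(x,i)$ passes $(C_i,p)$.

Let $\varphi$ be the number of tests and $q$ the sum of their numbers $p$. Put $\beta=2m\varphi+2$. Then $\varphi$ and $\beta$ are polynomial in $n$, and $q=2^{O(n)}$. For all $x$ and $i$, fix a set $W_i(x)\subseteq T_i(x)$ of size at most $q$ that contains $p$ elements of $E$ for every test $(E,p)$ passed by $(x,i)$.

For the rest of this section $R$ is transitive, so $T_1\supseteq\dots\supseteq T_m$ are transitive relations. We enlarge them in a way that respects the failed tests. Put

$$\begin{aligned}F_i(x)&=\{(j,E,p)\mid j\le i\text{ and }(x,j)\text{ fails the test }(E,p)\},\\H_i(x)&=\{(j,E,p,z)\mid(j,E,p)\in F_i(x),\ z\in T_j(x)\cap E\}.\end{aligned}$$

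Both sets are finite. Define

$$U_i(x,y)\iff T_j^=(y)\cap E\subseteq T_j(x)\ \text{ for all }(j,E,p)\in F_i(x).$$

**Lemma 4.1.**

1. *The set $U_i(x)$ is determined by $F_i(x)$ and $H_i(x)$.*
2. *If $U_i(x,y)$, then $F_i(x)\subseteq F_i(y)$. If these sets are equal, then also $H_i(y)\subseteq H_i(x)$.*
3. *The relations $U_1\supseteq\dots\supseteq U_m$ are transitive, and $T_i\subseteq U_i$.*
4. *If $(x,i)$ fails $(E,p)$, then $U_i(x)\cap E=T_i(x)\cap E$.*

*Proof.* Item 1 and the nesting of the $U_i$ are immediate. If $U_i(x,y)$ and $(j,E,p)\in F_i(x)$, then $T_j(y)\cap E\subseteq T_j(x)\cap E$, which gives item 2.

If moreover $U_i(y,z)$, then $(j,E,p)\in F_i(y)$ yields $T_j^=(z)\cap E\subseteq T_j(y)\cap E\subseteq T_j(x)$. So $U_i$ is transitive. If $T_i(x,y)$ and $j\le i$, then $T_j^=(y)\subseteq T_j(x)$, so $T_i\subseteq U_i$. For item 4, take $j=i$ in the definition of $U_i$. ∎

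**Definition 4.2.** An element $x$ is *$i$-saturated in* $X\subseteq\Delta$ if $|U_i(x)\cap E\cap X|\ge p$ for every test $(E,p)$ passed by $(x,i)$. The set $X$ is *$i$-saturated* if all its elements are $i$-saturated in it. It is *saturated* if this holds for all $i$.

Unions of $i$-saturated sets are $i$-saturated. The following lemma saturates one level while keeping some given sets intact.

**Lemma 4.3.** *Fix $i$. Suppose that each $x$ is assigned a set $B(x)$ with $x\in B(x)\subseteq U_i^=(x)$ and $|B(x)|\le N$. Then each $x$ lies in an $i$-saturated set $X(x)\subseteq U_i^=(x)$ that is a union of sets $B(z)$ and has at most $((1+q)N)^\beta$ elements.*

*Proof.* Put $M=((1+q)N)^2$ and $r=m\varphi-|F_i(x)|$. We construct $X(x)$ with at most $M^{r+1}$ elements, by induction on $r$.

Call $y\in U_i^=(x)$ *stable* if $F_i(y)=F_i(x)$. For each stable $y\in B(x)$, choose a stable $y^*\in U_i^=(y)$ such that $H_i(y^*)$ is inclusion-minimal among the stable elements of $U_i^=(y)$. Let

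$$Y=B(x)\ \cup\bigcup_{y\in B(x)\text{ stable}}\ \bigcup_{w\in W_i(y^*)}B(w).$$

Then $Y\subseteq U_i^=(x)$ and $|Y|\le N(1+qN)\le M$.

We claim that every stable $z\in Y$ is $i$-saturated in $Y$. All stable elements pass the same tests at level $i$. So it suffices to find a chosen $y^*$ with $W_i(y^*)\subseteq U_i(z)$.

- If $z\in B(x)$, then $W_i(z^*)\subseteq U_i(z^*)\subseteq U_i(z)$.
- Otherwise $z\in B(w)$ for some $w\in W_i(y^*)$, so $z\in U_i(y^*)\subseteq U_i(y)$. Lemma 4.1(2) gives $H_i(z)\subseteq H_i(y^*)$, and minimality gives equality. By Lemma 4.1(1), $U_i(z)=U_i(y^*)\supseteq W_i(y^*)$.

Each unstable $z\in Y$ has $F_i(z)\supsetneq F_i(x)$. By induction it lies in a suitable set $X(z)$ of size at most $M^r$. Let $X(x)$ be the union of $Y$ and these sets. It has at most $|Y|\,M^r\le M^{r+1}$ elements. ∎

**Corollary 4.4.** *For every $i$, each element lies in an $i$-saturated set of size at most $(1+q)^\beta$. Each element also lies in a saturated set of size at most $(1+q)^{2\beta^m}$.*

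*Proof.* For the first statement take $B(x)=\{x\}$. For the second, start with $B(x)=\{x\}$ and apply the lemma for $i=m,\dots,1$, each time using the sets just constructed as the new $B(x)$. This is allowed because $U_{i+1}\subseteq U_i$. Saturation at higher levels survives because each new set is a union of old ones. The final exponent is $\beta+\beta^2+\dots+\beta^m\le2\beta^m$. ∎

Nesting the $m$ applications multiplies their exponents. In the next section we apply the lemma one level after another instead, so that the exponents only add up.

## 5. Reasoning with Simple TBoxes

### 5.1 Assembling a Model

The *type* of $x\in\Delta$ is the list of values of all concepts of $sub(\Sigma)$ at $x$. Choose a *kernel* $X_0\subseteq\Delta$ containing one element of each realized type. It has size $2^{\mathrm{poly}(n)}$. Because of the nominals in $sub(\Sigma)$, it contains every *named* element, that is, every interpretation of an individual of $\Sigma$.

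We build a small structure for each role separately. Its elements need not keep their whole type. Informally, an element that carries $(i,\delta)$ keeps the lower bound $v_i$ for concepts of depth at most $\delta$.

**Definition 5.1.** A *block* for $R$ consists of:

- a finite set $X$ with $X_0\subseteq X\subseteq\Delta$;
- a relation $R^X:X^2\to\mathcal V$, sup-min transitive if $\mathsf{Trans}(R)\in\Sigma$;
- a specification of which pairs $(i,\delta)$, with $1\le i\le m$ and $0\le\delta\le h$, each element *carries*.

Kernel elements must carry all pairs. Whenever $x$ carries $(i,\delta)$ with $\delta\ge1$, and ${\ge}p\,R.C\in sub(\Sigma)$, we require:

- **(B1)** If $(x,i)$ passes $(C_i,p)$, then there are $p$ elements $y\in C_i\cap X$ that carry $(i,\delta-1)$ and have $R^X(x,y)\ge v_i$.
- **(B2)** If $(x,\bar i)$ fails $(C_{\bar i},p)$, then all $y$ with $R^X(x,y)\ge v_{\bar i}$ carry $(i,\delta-1)$, and fewer than $p$ of them lie in $C_{\bar i}$.

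The block is *full* if every element carries every pair.

We may assume that $\Sigma$ mentions at least one role.

**Lemma 5.2 (Assembly).** *Given a block $X_R$ for each role $R$ of $\Sigma$, there is a $\mathcal V$-valued model of the ABox and RBox with at most $\sum_R|X_R|$ elements. If all blocks are full, it also satisfies the TBox.*

*Proof.* Take the disjoint union of the blocks and identify the copies of each named element. Let $\iota_R$ be the embedding of $X_R$ into this set. Each new element $u$ has an origin $u^\circ\in\Delta$, and carries the pairs that it carried in its block.

Let $\pi_R(u)=\iota_R^{-1}(u)$ if this is defined. Otherwise let $\pi_R(u)$ be the kernel element with the type of $u^\circ$. In both cases $\pi_R(u)$ has the type of $u^\circ$, and it carries in $X_R$ everything that $u$ carries.

Define $\mathcal J$ by interpreting individuals as before and putting

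$$A^{\mathcal J}(u)=A^{\mathcal I}(u^\circ),\qquad R^{\mathcal J}(u,\iota_R(y))=R^{X_R}(\pi_R(u),y).$$

All other role values are $0$. Since $\pi_R(\iota_R(y))=y$, transitivity is inherited from the blocks.

We claim that if $u$ carries $(i,\delta)$ and $D\in sub(\Sigma)$ has depth at most $\delta$, then

$$E^{\mathcal I}(u^\circ)\ge v_i\ \Longrightarrow\ E^{\mathcal J}(u)\ge v_i\qquad\text{for }E\in\{D,\neg D\}.\tag{2}$$

We use induction on $D$. Names, nominals and $\top$ keep their values, and the Boolean cases are immediate. Let $D={\ge}p\,R.C$ and $x=\pi_R(u)$. For $E=D$, apply (B1) and the induction hypothesis for $C$.

For $E=\neg D$, equivalence (1) shows that $(x,\bar i)$ fails $(C_{\bar i},p)$. By (B2), every $y$ with $R^{X_R}(x,y)\ge v_{\bar i}$ carries $(i,\delta-1)$. If such a $y$ is outside $C_{\bar i}$, then (1) and the induction hypothesis for $\neg C$ give $C^{\mathcal J}(\iota_R(y))<v_{\bar i}$. Fewer than $p$ such elements $y$ remain. Hence $D^{\mathcal J}(u)<v_{\bar i}$, which proves (2).

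If $u$ carries all pairs, then (2) gives $D^{\mathcal J}(u)=D^{\mathcal I}(u^\circ)$ for all $D\in sub(\Sigma)$. This applies to the named elements, and to all elements when the blocks are full. ∎

**Lemma 5.3.** *A role that is not declared transitive has a full block of size $2^{\mathrm{poly}(n)}$.*

*Proof.* Let $X$ consist of $X_0$ and all sets $W_i(x)$ with $x\in X_0$. Put $R^X(x,y)=R^{\mathcal I}(\hat x,y)$, where $\hat x\in X_0$ has the type of $x$. Conditions (B1) and (B2) hold because they hold at $\hat x$. ∎

### 5.2 Complexity with Simple TBoxes

**Lemma 5.4.** *Every transitive role has a block of size $2^{\mathrm{poly}(n)}$.*

*Proof.* A *stage* is a pair $(j,\delta)$. We run through the stages in the order

$$(m,h),\dots,(m,0),\ (m-1,h),\dots,(m-1,0),\ \dots,\ (1,h),\dots,(1,0).$$

Let $Y$ be the set built at the preceding stage, with $Y=X_0$ at the start. At stage $(j,\delta)$, use Corollary 4.4 to choose a $j$-saturated set

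$$Y_{j,\delta}\ \supseteq\ Y\cup\bigcup_{x\in Y}W_{\bar j}(x)$$

of size at most $(1+q)^{\beta+1}|Y|$. There are $m(h+1)$ stages, so $X=Y_{1,0}$ has size $2^{\mathrm{poly}(n)}$.

Let $x$ carry $(i,\delta)$ iff $x\in Y_{\bar i,\delta}$. For $x,y\in X$, let $V_i(x,y)$ hold iff

$$\text{for every stage }(j,\varepsilon)\text{ with }j\le i\text{ and }x\in Y_{j,\varepsilon}:\qquad U_j(x,y)\ \text{ and }\ y\in Y_{j,\varepsilon}.$$

Clearly $V_1\supseteq\dots\supseteq V_m$. Each $V_i$ is transitive, since the $U_j$ are transitive and membership in $Y_{j,\varepsilon}$ passes from $x$ to $y$. Let $R^X$ be the $\mathcal V$-valued relation with cuts $V_i$.

Suppose that $x\in Y_{\bar i,\delta}$ and $\delta\ge1$. If $V_{\bar i}(x,y)$, then $U_{\bar i}(x,y)$ and $y\in Y_{\bar i,\delta}\subseteq Y_{\bar i,\delta-1}$. Together with Lemma 4.1(4), this gives (B2).

For (B1), suppose that $(x,i)$ passes $(C_i,p)$. There are two cases.

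*Case $i<\bar i$.* By construction, $W_i(x)\subseteq Y_{\bar i,\delta-1}$. Every stage $(j,\varepsilon)$ with $j\le i$ comes later than $(\bar i,\delta-1)$, so $W_i(x)\subseteq Y_{j,\varepsilon}$. Also $T_i\subseteq U_j$ for such $j$. Hence $W_i(x)\subseteq V_i(x)$, and $W_i(x)$ supplies the $p$ elements.

*Case $i\ge\bar i$.* Let $(j,\varepsilon)$ be the first stage with $j\le i$ and $x\in Y_{j,\varepsilon}$. It exists and is not later than $(\bar i,\delta)$. Since $T_j\supseteq T_i$, the pair $(x,j)$ passes $(C_i,p)$. So $j$-saturation gives $p$ elements $y\in U_j(x)\cap C_i\cap Y_{j,\varepsilon}$.

Every stage $(j',\varepsilon')$ that matters for $V_i(x,y)$ is $(j,\varepsilon)$ or a later one. It therefore has $U_{j'}\supseteq U_j$ and $Y_{j',\varepsilon'}\supseteq Y_{j,\varepsilon}$. Hence $V_i(x,y)$ holds. Finally, $y\in Y_{\bar i,\delta-1}$. ∎

**Theorem 5.5.** *Every consistent $\mathrm f_{KD}$-$\mathcal{SOQ}$ knowledge base with a simple TBox has a model of size $2^{\mathrm{poly}(n)}$. Consistency of such knowledge bases is NExpTime-complete.*

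*Proof.* Replace each axiom $A\sqsubseteq C$ by $A\equiv A'\sqcap C$ with a fresh name $A'$, and unfold all definitions in the ABox. The unfolded concepts may be long, but they have only $O(n)$ distinct subconcepts and depth $O(n)$. These are the only features of their size used above.

Lemmas 3.1 and 5.2–5.4 give a $\mathcal V$-valued model of size $2^{\mathrm{poly}(n)}$ for the RBox and the unfolded ABox. Interpreting the defined names by their definitions turns it into a model of $\Sigma$. Such a model can be guessed and checked in exponential time, since the value of ${\ge}p\,R.C$ at an element is the $p$-th largest number in a list.

For hardness, we show that a classical concept $C$ over one transitive role is satisfiable iff $(a:C)\ge1$ is consistent with $\mathsf{Trans}(R)$. A classical model is also a fuzzy model. Conversely, in a fuzzy model replace each value of a name by $1$ if it exceeds $1/2$, and by $0$ otherwise. The role stays transitive. By induction, concepts with value above $1/2$ become true, and those with value below $1/2$ become false. Hardness now follows from Section 2.1. ∎

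## 6. Adding General Concept Inclusions

A GCI constrains every element at every degree, so we now need full blocks. We first bound their size, and then show that the resulting complexity bound is optimal.

### 6.1 Small Models

**Lemma 6.1.** *Every consistent knowledge base has a $\mathcal V$-valued model of size $2^{n^{O(k+1)}}$. If number restrictions on transitive roles are unqualified, it has one of size $2^{\mathrm{poly}(n)}$.*

*Proof.* Let $R$ be transitive and let $X\supseteq X_0$ be finite and saturated. Let $R^X$ have the restrictions of the $U_i$ to $X$ as its cuts. This is a full block: saturation gives (B1), and Lemma 4.1(4) gives (B2). By Lemmas 5.2 and 5.3, it remains to find a small such $X$.

Corollary 4.4 provides one of size at most $|X_0|(1+q)^{2\beta^m}$. Since $m=O(k+1)$, this proves the first statement.

In the unqualified case, every test has $p=1$ or $E=\Delta$. Let $j(x)$ be the least $j$ such that $(x,j)$ fails a test $(\Delta,p)$, with $j(x)=\infty$ if there is none. We treat the levels below and from $j(x)$ separately.

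If $i<j(x)$, then $H_i(x)=\emptyset$, so $U_i(x)$ is determined by $F_i(x)$. For each $i$ and each value of $F_i$ taken by some $x$ with $i<j(x)$, choose one such $x$ and add $W_i(x)$ to $X_0$. This adds at most $m2^{m\varphi}q$ elements. In any superset of the result, every $x$ is $i$-saturated for all $i<j(x)$.

Next, close the set under adding $T_{j(x)}(x)$ whenever $x$ is present and $j(x)$ is finite. That set has fewer than $q$ elements and contains $T_i(x)$ for all $i\ge j(x)$, so the closure is saturated. If $y\in T_{j(x)}(x)$, then $j(y)\le j(x)$, and in case of equality $y$ contributes nothing new. Hence closing multiplies the size by at most $(1+q)^m$. ∎

### 6.2 Encoding a Doubly Exponential Grid

Fix a domino system $\mathfrak D$, a base $b\ge2$ and a length $\ell\ge1$, and put $L=b^\ell-1$. We construct a knowledge base $\Sigma(\mathfrak D,b,\ell)$ whose only role $R$ is transitive. It describes a pyramid with layers $0,\dots,L$, whose last layer is to be tiled.

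**The pyramid.** A *position* in layer $d$ is a pair $(d,z)$ with $z\in\{0,\dots,2^{d+1}-2\}^2$. Its *label* is $z\bmod8$. For $d<L$, its nine *children* are $(d+1,2z+\eta)$ with $\eta\in\{0,1,2\}^2$. The last layer is a square of side $2^{b^\ell}-1$. We need three properties.

- **(P1)** Two parents of the same position differ by at most $1$ in each coordinate.
- **(P2)** Two positions of a layer $d\ge1$, possibly equal, that differ by at most $1$ in each coordinate have a common parent.
- **(P3)** The grandchildren of a position have distinct labels.

Property (P1) is immediate. For (P2), if $x$ is the smaller of two corresponding coordinates, give the parent the coordinate $\min(\lfloor x/2\rfloor,2^d-2)$. For (P3), the grandchildren of $(d,z)$ have coordinates in $4z+\{0,\dots,6\}^2$.

**Layer numbers.** Write layer numbers with $\ell$ digits in base $b$, with the most significant digit in place $1$. For $d<d'$, let $j(d,d')$ be the first place in which they differ. Then

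$$j(d,d'')=\min\big(j(d,d'),j(d',d'')\big)\qquad\text{for }d<d'<d''.\tag{3}$$

An edge from layer $d$ to layer $d'$ will have degree $j(d,d')/\ell$. By (3) this is compatible with sup-min transitivity. An edge that changes a significant digit is therefore weak, and counting at the higher degrees can start afresh behind it.

For $r\in\{1,2\}$, an *$r$-step* is a pair $(\sigma,\tau)$ of digit strings of the same length $g\le\ell$, whose first digits differ, such that the value of $\tau$ exceeds that of $\sigma$ by $r$. Its *level* is $\ell-g+1$. Deleting the common prefix of $d$ and $d+r$ leaves an $r$-step of level $j(d,d+r)$.

There are at most $2b\ell$ steps for each $r$. Indeed, the part of $\sigma$ after its first digit must have one of the $r$ largest possible values.

**The axioms.** The following concept names are called *flags*:

- $A_\lambda$ for each label $\lambda\in(\mathbb Z/8)^2$;
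- $B_{i,c}$, saying that the digit in place $i$ of the layer number is $c$;
- $D_t$ for each tile $t$;
- $O$, marking the origin of each layer.

For a digit string $\sigma$, let $B_\sigma$ be the conjunction of flags saying that the layer number ends in $\sigma$. Write $B^d$ when $\sigma$ is the full representation of $d$.

GCIs cannot mention degrees, so we store the degrees at an individual $o$. Using further names $Z,G_0,\dots,G_\ell$, put

$$K_i=\exists R.(Z\sqcap G_i).$$

The knowledge base consists of $\mathsf{Trans}(R)$ and the axioms below, for all labels $\lambda$. An assertion with $=$ abbreviates two assertions.

**(A1)** $(\langle a,o\rangle:R)\ge1$, $\ (o:Z)\ge1$, $\ (a:{\le}1\,R.Z)\ge1$, $\ \top\sqsubseteq\exists R.Z$, and $(o:G_i)=i/\ell$ for $0\le i\le\ell$.

**(A2)** $\top\sqsubseteq A\sqcup\neg A$ for every flag $A$.

**(A3)** $(a:B^0\sqcap A_{(0,0)}\sqcap O)\ge1$.

**(A4)** For every $1$-step $(\sigma,\tau)$ of level $j$ and every $\eta\in\{0,1,2\}^2$:

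$$B_\sigma\sqcap A_\lambda\sqcap K_j\sqsubseteq\exists R.(B_\tau\sqcap A_{2\lambda+\eta}),\qquad B_\sigma\sqcap O\sqcap K_j\sqsubseteq\exists R.(B_\tau\sqcap A_{(0,0)}\sqcap O).$$

**(A5)** For $1\le i<\ell$ and every digit $c$:

$$B_{i,c}\sqcap\exists R.(A_\lambda\sqcap\neg B_{i,c})\sqsubseteq K_i.$$

**(A6)** For every $2$-step $(\sigma,\tau)$ of level $j$:

$$B_\sigma\sqcap{\ge}2\,R.(B_\tau\sqcap A_\lambda)\sqsubseteq K_{j-1}.$$

**(A7)** $B^L\sqsubseteq\bigsqcup_{t\in\Theta}D_t$ and $B^L\sqcap O\sqsubseteq D_{t_0}$.

**(A8)** For $s\in\{1,2\}$ and $(t,t')\notin M_s$:

$$B^{L-1}\sqcap\exists R.(A_\lambda\sqcap D_t)\sqcap\exists R.(A_{\lambda+e_s}\sqcap D_{t'})\sqsubseteq\bot.$$

This knowledge base has $\ell+1$ degrees and no nominals. It can be computed in time polynomial in $|\Theta|$, $b$ and $\ell$.

In a model, call $x$ *reachable* if $x=a^{\mathcal I}$ or $R^{\mathcal I}(a^{\mathcal I},x)>0$. By transitivity, if $x$ is reachable and $R^{\mathcal I}(x,y)>0$, then $R^{\mathcal I}(a^{\mathcal I},y)>0$.

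**Lemma 6.2.** *In every model of (A1) and $\mathsf{Trans}(R)$, each reachable $x$ has $K_i^{\mathcal I}(x)=i/\ell$.*

*Proof.* By the at-most restriction at $a$, the element $o^{\mathcal I}$ is the only $y$ with $R^{\mathcal I}(a^{\mathcal I},y)>0$ and $Z^{\mathcal I}(y)>0$. So no other $y$ has $R^{\mathcal I}(x,y)>0$ and $Z^{\mathcal I}(y)>0$. The inclusion $\top\sqsubseteq\exists R.Z$ then forces $R^{\mathcal I}(x,o^{\mathcal I})=1$. Hence $K_i^{\mathcal I}(x)=G_i^{\mathcal I}(o^{\mathcal I})$. ∎

**Lemma 6.3 (Soundness).** *If $\Sigma(\mathfrak D,b,\ell)$ is consistent, then $\mathfrak D$ tiles the square of side $2^{b^\ell}-1$.*

*Proof.* Take a model $\mathcal I$. By (A2), flags have only the values $0$ and $1$, so we treat their conjunctions as sets. Call $y$ a *$j$-successor* of $x$ if $R^{\mathcal I}(x,y)>(j-1)/\ell$. These relations are transitive, and they shrink as $j$ grows.

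Layer by layer, we assign a reachable element $f(P)$ to each position $P=(d,z)$ so that:

- $f(P)$ belongs to $B^d\sqcap A_{z\bmod8}$, and also to $O$ if $z=(0,0)$;
- if $P$ is a child of $Q$, then $f(P)$ is a $j(d-1,d)$-successor of $f(Q)$.

For layer $0$ take $a^{\mathcal I}$, using (A3). Suppose that layer $d<L$ is done. Let $(\sigma,\tau)$ be the step from $d$ to $d+1$, and let $j$ be its level.

For each position $P$ in layer $d$ and each child $P'$ of $P$, axiom (A4) and Lemma 6.2 give a $j$-successor of $f(P)$ in $B_\tau$ with the label of $P'$. Call it the *candidate* of $P$ for $P'$. If $P'$ is the origin, then so is $P$, and we choose the candidate in $O$.

For $i<j$, the edge to the candidate has degree greater than $i/\ell$. So (A5) passes digit $i$ of $d$ on to the candidate, which therefore lies in $B^{d+1}$.

It remains to show that two distinct parents $P_1,P_2$ of $P'$ have the same candidate. By (P1) and (P2) they have a common parent $Q$, in layer $d-1$. Put $j'=j(d-1,d+1)$. By (3) and transitivity, both candidates are $j'$-successors of $f(Q)$. Both lie in $B^{d+1}$ and have the label of $P'$.

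If they were distinct, the left side of (A6) for the step from $d-1$ to $d+1$ would exceed $(j'-1)/\ell$ at $f(Q)$. This contradicts Lemma 6.2. So we can let $f(P')$ be the common candidate.

By (A7), choose for each $z$ in the last layer a tile $t(z)$ with $f(L,z)\in D_{t(z)}$, taking $t(0,0)=t_0$. Adjacent positions have a common parent by (P2), and (A8) at that parent shows that their tiles match. ∎

**Lemma 6.4 (Completeness).** *If $\mathfrak D$ tiles the square of side $2^{b^\ell}-1$, then $\Sigma(\mathfrak D,b,\ell)$ is consistent.*

*Proof.* Let the domain consist of all positions and one further element $o$. Interpret $a$ as the position in layer $0$. Give the flags their intended meaning, with the $D_t$ describing the tiling of the last layer. No flag holds at $o$. Let $Z=\{o\}$, and let $G_i$ have value $i/\ell$ at $o$ and $0$ elsewhere.

Put $R(x,o)=1$ for all $x$. If $P'$ in layer $d'$ is a proper descendant of $P$ in layer $d$, put $R(P,P')=j(d,d')/\ell$. All other values of $R$ are $0$. By (3), $R$ is sup-min transitive. Moreover, $K_i$ has value $i/\ell$ everywhere.

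Axioms (A1)–(A3) and (A7) are immediate, and the children witness (A4). For (A5), a descendant whose digit $i$ has changed is reached with degree at most $i/\ell$.

For (A6), consider a position in layer $d$ that lies in $B_\sigma$. A descendant reached with degree above $(j-1)/\ell$ shares the first $j-1$ digits of $d$. If it lies in $B_\tau$, it is therefore in layer $d+2$. By (P3), at most one such descendant has label $\lambda$.

For (A8), the only descendants of a position in layer $L-1$ are its children. Two children with labels $\lambda$ and $\lambda+e_s$ are adjacent in direction $s$, so their tiles match. ∎

### 6.3 Complexity of $\mathrm f_{KD}$-$\mathcal{SOQ}$

**Theorem 6.5.** *Consistency of $\mathrm f_{KD}$-$\mathcal{SOQ}$ knowledge bases is N2ExpTime-complete. Hardness holds for $\mathrm f_{KD}$-$\mathcal{SQ}$ with a single role, using only existential restrictions and number restrictions ${\le}1\,R.C$ and their negations.*

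*Proof.* Since $k\le n$, Lemma 6.1 gives a model of doubly exponential size, which we guess and check. For hardness, apply Fact 2.1 to a machine with a doubly exponential time bound. Then use Lemmas 6.3 and 6.4 with $b=2$ and a suitable $\ell$ polynomial in the length of the input. ∎

**Theorem 6.6.**

1. *For every fixed $k\ge1$, consistency with at most $k$ degrees is NExpTime-complete and lies in $\mathrm{NTime}(2^{n^{O(k)}})$. For $k\ge3$, it does not lie in $\mathrm{NTime}(2^{n^{(k-2)/3}})$.*
2. *If number restrictions on transitive roles are unqualified, consistency is in NExpTime for any number of degrees.*

*Proof.* The upper bounds follow from Lemma 6.1. The reduction in Theorem 5.5 uses only the degree $1$, which gives NExpTime-hardness.

For the time lower bound, let $\ell=k-1$ and choose a language in $\mathrm{NTime}(2^{n^\ell})\setminus\mathrm{NTime}(2^{n^{\ell-1}})$. A nondeterministic one-tape machine decides it in time $2^{O(|w|^\ell)}$. Apply Fact 2.1, and take $b=c'|w|$ for a sufficiently large constant $c'$. The resulting knowledge base has $k$ degrees and is consistent iff $w$ is in the language.

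Its size is $O(|w|^2\log|w|)$, which is at most $|w|^3$ for long words. An algorithm running in nondeterministic time $2^{n^{(k-2)/3}}$ would thus put the language in $\mathrm{NTime}(2^{n^{\ell-1}})$, a contradiction. ∎

In classical $\mathcal{SQ}$ with one transitive role $R$, a GCI $C\sqsubseteq D$ can be removed by asserting $\neg C\sqcup D$ and $\forall R.(\neg C\sqcup D)$ of every individual. No efficient replacement for this construction exists in the fuzzy logic.

**Corollary 6.7.** *There is no polynomial-time, consistency-preserving translation of $\mathrm f_{KD}$-$\mathcal{SQ}$ knowledge bases with one transitive role into either of the following:*

- *$\mathrm f_{KD}$-$\mathcal{SOQ}$ knowledge bases with simple TBoxes;*
- *classical $\mathcal{SOQ}$ knowledge bases with arbitrary TBoxes.*

*Proof.* Both target problems are in NExpTime, by Theorem 5.5 and Section 2.1. By Theorem 6.5, such a translation would give $\text{N2ExpTime}=\text{NExpTime}$. ∎

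## 7. Related Work

Reasoning under the Zadeh semantics goes back to Straccia (2001) for $\mathcal{ALC}$. The semantics of number restrictions follows Straccia (2005), and GCIs were treated by Stoilos, Straccia, Stamou and Pan (2006). Straccia (2004) and Bobillo, Delgado and Gómez-Romero (2006) reduce fuzzy reasoning to classical reasoning by introducing one role for each cut, ordered by role inclusions. These inclusions are harmless in logics that already have role hierarchies. Corollary 6.7 shows that no polynomial-time translation can avoid them for $\mathcal{SQ}$.

Several results match the classical complexity under other semantics. Borgwardt and Peñaloza (2013) do so for $\mathcal{SHI}$ over finite lattices, and Borgwardt and Peñaloza (2015) for Gödel $\mathcal{ALCQ}$ with involutive negation. Increases in complexity are known for non-idempotent conjunctions (Borgwardt, Distel, & Peñaloza, 2015; Borgwardt, Cerami, & Peñaloza, 2017). We know of no earlier case in which the Zadeh semantics alone provably raises the complexity of a DL with standard constructors.

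On the classical side, Kazakov et al. (2007) proved that counting over transitive roles is decidable without inverses, under restrictions on role inclusions. Kaminski and Smolka (2010) added nominals. Since cuts reduce the fuzzy logic to a classical one with chains of transitive roles, we regard bare decidability as close to that work. Our contribution is the complexity classification. Tight classical bounds without role inclusions are due to Kazakov and Pratt-Hartmann (2009) and Gutiérrez-Basulto et al. (2017). Gogacz et al. (2020) study query entailment in the same setting.

Our proofs use several earlier ideas. Enlarging a transitive relation while preserving its small successor sets comes from Kazakov et al. (2007) and Kazakov and Pratt-Hartmann (2009). The latter paper also obtains an exponential grid from restrictions that count only up to one. Lemma 5.2 is a fusion construction in the style of Baader, Lutz, Sturm and Wolter (2002). The individual $o$ resembles the spy points of hybrid logic (Areces, Blackburn, & Marx, 1999), and the ultrapower in Lemma 3.1 is that of continuous model theory (Chang & Keisler, 1966).

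The new ingredients are the saturation of nested cuts, the staged construction of Lemma 5.4, and the use of edge degrees to restart counting exponentially often along a path.

## 8. Conclusions and Future Work

When number restrictions apply to transitive roles, membership degrees have a measurable cost. With GCIs and qualified counting, the degree of the polynomial in the exponent grows linearly with the number of membership degrees. Unboundedly many degrees take $\mathcal{SOQ}$ from NExpTime to N2ExpTime. With simple TBoxes, or with unqualified counting on transitive roles, the NExpTime bound holds for any number of degrees.

Our bounds come from small models and do not yet give a practical calculus. The stages of Lemma 5.4 suggest an order in which a tableau procedure could apply its rules. Two complexity questions also remain. One is the exact complexity of the unqualified fuzzy logic when numbers are written in unary. The other is whether Theorem 5.5 survives when a transitive role is allowed to have non-transitive sub-roles.
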